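\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\cM}{\mathcal M}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\hP}{\widehat P}

\begin{document}

\title{Elementary Proofs of Worst-Case Bayesian CVaR Regret Bounds for
Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bongole, Zamani, Oechtering, and Skoglund bounded the worst-case Bayesian
conditional value-at-risk (CVaR) of regret in episodic Markov decision
processes from above and below. We prove both bounds from first principles,
with better constants. For the upper bound, we compare value iteration with
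two logarithmic transforms of the optimal value function. This replaces the
imported analysis of UCBVI-BF and involves no variances. For the lower
bound, we apply the AM--GM inequality to likelihood ratios whose product
does not depend on the learner's actions.
\end{abstract}

\begin{IEEEkeywords}
Bayesian regret, conditional value-at-risk, episodic reinforcement learning,
quasi-optimism, likelihood ratios
\end{IEEEkeywords}

\section{Introduction}

A learner with small expected regret may still do badly on a small fraction
of its runs. The conditional value-at-risk \(\CVaR_\alpha\) detects this by
averaging only the worst runs, of total probability \(1-\alpha\). For a
class \(\cM\) of episodic Markov decision processes (MDPs), Bongole et
al.~\cite{source} considered
\begin{equation}
 \Reg_{K,\alpha}(\cM)
 :=\sup_{\mu}\inf_{\Alg}\CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K),
 \label{eq:value}
\end{equation}
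where \(\mu\) is a prior on \(\cM\), \(\Alg\) is a learning algorithm, and
\(R_K\) is the pseudo-regret of \(K\) episodes. With horizon \(H\), \(A\)
actions, and three states, their two main theorems identify the scale
\(H\sqrt{AK}\), up to logarithms and lower-order terms.

Their upper bound is a short deduction from the regret theorem for UCBVI-BF
\cite[Thm.~2]{azar}. The difficulty lies in that theorem, whose proof uses
Bernstein and Freedman inequalities, the law of total variance, and an
induction in which regret bounds are needed to establish optimism. Their
lower bound passes through a large-regret event, a chain rule for the
Kullback--Leibler (KL) divergence, data processing, and a conversion from
events to CVaR.

\subsection{Contributions}
We reprove both theorems at full strength. No regret bound or lemma from the
literature is assumed. The tools are the inequalities of Markov and Jensen
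and the AM--GM inequality.

The upper bound rests on one observation: a logarithm of the optimal value
function concentrates at rate \(1/n\) with no variance term, and it passes
through the Bellman equation by a comparison of slopes. This gives a
complete proof of the rate \(H\sqrt{SAK}\), for \(S\) states, in about a
page. The lower bound follows from one inequality that holds on every
transcript and controls the CVaR objective directly.

\subsection{Related work}

\paragraph{Minimax regret for episodic MDPs}
From Azar et al.~\cite{azar} we borrow the idea of applying concentration to
the optimal value function and absorbing the remainder in a factor \(1+1/H\)
per stage. The closest work, and the simplest earlier analysis known to us,
is that of Lee and Oh~\cite{eqo}. Our algorithm is their EQO with a different
tuning. The bonus \(c/n\) is theirs, as is \emph{quasi-optimism}, the idea
that estimates may fall slightly below the optimal value. Their proof uses
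six concentration events based on Freedman's inequality, and controls
variances through a correction quadratic in the optimal value. Our
logarithms take over the role of that correction and remove the variance
calculations. Later work treats all confidence levels at once \cite{unified}
and removes logarithms from the leading term of the expected regret
\cite{zamir}.

\paragraph{Products of mean one}
Markov's inequality for products with unit mean underlies betting confidence
bounds \cite{betting}, and such products appear in tabular reinforcement
learning in \cite{tiapkin}. We have not seen them combined with transformed
value functions as they are here.

\paragraph{Converses for tests and CVaR}
The hard family, its prior, the reference model, and the tuning of the gap
follow \cite{source}, which builds on \cite{dann}. The hinge inequality for
a pair of losses is used for two models in \cite{instantiating}. Geometric
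means of several densities go back to Matusita~\cite{matusita}; see
\cite{kirmani} for a related bound on Bayes risk. Multiplying two integrands
and then applying Jensen's inequality is familiar from the proof of the
Bretagnolle--Huber inequality \cite[Ch.~14]{bandits}.

\section{Episodic MDP Setup}

\subsection{Finite-horizon interaction}

We keep the model of \cite{source}. There are \(S\) states, \(A\) actions,
\(K\ge1\) episodes, and \(H\ge2\) stages per episode; put \(T:=KH\). Rewards
\(r(s,a)\in[0,1]\) are deterministic and known. The unknown kernel \(P\) is
the same at all stages and in all episodes, and initial states are drawn
from a law \(\rho\). Using its past observations and possibly its own
randomness, the learner picks a Markov policy
\(\pi_k=(\pi_{k,h})_{h\le H}\) for episode \(k\). It then sees the
trajectory \(S_{k,1},A_{k,1},\dots,A_{k,H},S_{k,H+1}\). The policies and
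trajectories form the \emph{transcript}.

Write \(Pf(s,a):=\sum_yP(y\mid s,a)f(y)\), and let \(V_h^\pi\) be the
expected reward of \(\pi\) over stages \(h,\dots,H\). The optimal values lie
in \([0,H]\) and satisfy \(V^*_{H+1}=0\) and
\begin{equation}
 Q_h^*=r+PV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\end{equation}

\subsection{Pseudo-regret and prior-predictive law}

The loss is
\begin{equation}
 R_K:=\sum_{k=1}^K\bigl[V_1^*(S_{k,1})-V_1^{\pi_k}(S_{k,1})\bigr]\in[0,T].
\end{equation}
Under \(\bP_{\mu,\Alg}\), one MDP is drawn from \(\mu\), and \(\Alg\) is run
in it for all \(K\) episodes.

\subsection{Conditional value-at-risk}

For \(\alpha\in[0,1)\), we work directly with the definition \cite{ru}
\begin{equation}
 \CVaR_\alpha(X):=\inf_{t\in\mathbb R}
 \Bigl\{t+\frac{\bE(X-t)_+}{1-\alpha}\Bigr\}.
 \label{eq:cvar}
\end{equation}

\section{Main Results}

\subsection{Upper bound from logarithmic transforms}

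\begin{theorem}[CVaR upper bound]
\label{thm:upper}
Let \(\alpha\in[0,1)\), and put
\begin{equation}
 \ell:=\log\frac{3HS^2AT^2}{1-\alpha},\qquad \iota:=\log(eT).
\end{equation}
For every class \(\cM\) of MDPs as above,
\begin{equation}
 \Reg_{K,\alpha}(\cM)\le
 11H\sqrt{SAK\ell\iota}+49H^2S^2A\,\ell\iota+1.
 \label{eq:upper}
\end{equation}
\end{theorem}

With \(L:=\log(5HSAT^2/(1-\alpha))\), the bound in \cite[Thm.~2]{source} is
\[
 30HL\sqrt{SAK}+2500H^2S^2AL^2+4H^{3/2}\sqrt{KL}+1.
\]
We have \(\ell\le2L\), and \(\iota\le L/2\) because \(e^2<5H\). Hence
\(\ell\iota\le L^2\), and \eqref{eq:upper} implies that bound for all
parameter values.

\begin{remark}[Upper-bound method]
A transform of \(V^*\) with slope at most one bounds the learner's estimates
from below. A transform with slope at least one bounds their overshoot. The
distance between the two transforms is paid once per episode instead of once
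per stage, which is why no law of total variance is needed.
\end{remark}

\subsection{Lower bound from likelihood ratios}

The \emph{three-state hard family} of \cite{source} consists of MDPs
\(M_j^\varepsilon\), for \(j\in[A]\) and \(\varepsilon\in(0,1/4]\), on the
states \(x,G,B\). Episodes begin at \(x\). From there, action \(a\) leads to
\(G\) with probability \(\frac12+\varepsilon\1\{a=j\}\), and otherwise to
\(B\). Both \(G\) and \(B\) are absorbing. The reward is one at \(G\) and
zero elsewhere.

\begin{theorem}[CVaR lower bound]
\label{thm:lower}
Let \(A\ge2\), \(\alpha\in(1/A,1)\), and
\(\Lambda:=\log\frac{A-1}{A(1-\alpha)}\). If \(\cM\) contains the
three-state hard family, then
\begin{equation}
 \Reg_{K,\alpha}(\cM)\ge
 \min\Bigl\{\frac{(H-1)K}{8},\,
 \frac{H-1}{2\sqrt6}\sqrt{AK\Lambda}\Bigr\}.
 \label{eq:lower}
\end{equation}
\end{theorem}

The statement of \cite[Thm.~4]{source} is \eqref{eq:lower} for
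\(\alpha>3/4\), with the smaller quantity \(\log\frac1{4(1-\alpha)}\) in
place of \(\Lambda\). It is therefore included.

\begin{remark}[Lower-bound method]
No transcript has small regret in two of the models. Summing over pairs of
models and applying AM--GM leaves only the product of all likelihood ratios,
from which the learner's actions disappear.
\end{remark}

\section{Discussion}

The first term of \eqref{eq:upper} depends on the risk level through
\(\sqrt{\log(1/(1-\alpha))}\), as does \eqref{eq:lower}. That term dominates
when \(K\gtrsim H^2S^3A\ell\iota\). In this range, the gap in the risk level
noted in \cite{source} disappears, although logarithms of \(H,S,A,K\)
remain. We do not claim this rate as new. It can also be deduced from
\cite[Thm.~1]{eqo}, which has a better power of \(H\) in the second term and
allows unknown rewards. As in \cite{source}, the lower bound does not grow
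with \(S\).

\section{Proofs}

\subsection{Upper bound}

\subsubsection{Algorithm and transforms}

Set
\begin{equation}
 m:=2H+\frac H2\sqrt{\frac{K}{SA\ell\iota}}.
 \label{eq:m}
\end{equation}
Let \(n_k(s,a)\) count the visits to \((s,a)\) before episode \(k\), and let
\(\hP_k(\cdot\mid s,a)\) be the empirical law of the states that followed
them. Starting from \(V_{k,H+1}=0\), the learner computes
\begin{align}
 Q_{k,h}&=\min\{H,\ r+\hP_kV_{k,h+1}+m\ell/n_k\},\notag\\
 V_{k,h}(s)&=\max_aQ_{k,h}(s,a),
\end{align}
with \(Q_{k,h}=H\) wherever \(n_k=0\). The policy \(\pi_k\) is greedy for
\(Q_{k,h}\), with ties broken in a fixed order.

For \(v\in[0,H]\), define
\begin{align}
 \phi_-(v)&:=m\log\frac{m+H}{m+H-v},\notag\\
 \phi_+(v)&:=m\log\frac{m-H+v}{m-H}.
\end{align}
Both vanish at zero, and
\begin{equation}
 0<\phi_-'\le1\le\phi_+'\quad\text{on }[0,H].
 \label{eq:slopes}
\end{equation}
Thus \(\phi_-(v)\le v\le\phi_+(v)\). The difference \(\phi_+-\phi_-\) is
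largest at \(v=H\), where it equals
\begin{equation}
 \gamma:=m\log\Bigl(1+\frac{H^2}{m^2-H^2}\Bigr)\le\frac{H^2}{m-H}\le H.
 \label{eq:gamma}
\end{equation}

Finally, put \(C:=(2m+3H^2S)\ell\) and \(w(n):=\min\{2H,C/n\}\), with
\(w(0):=2H\). Let
\[
 X_k:=\sum_{h=1}^Hw\bigl(n_k(S_{k,h},A_{k,h})\bigr)\in[0,2H^2].
\]
We fix the MDP and write \(\bE_k\) for expectation given the first \(k-1\)
episodes and \(S_{k,1}\). The argument \((s,a)\) is omitted when it is clear.

\subsubsection{Auxiliary inequalities}

\begin{lemma}[Four uses of Markov's inequality]
\label{lem:markov}
With probability at least \(1-(1-\alpha)/T\), the following hold. For all
\(k,h,s,a,y\) with \(n:=n_k(s,a)\ge1\),
\begin{align}
 \hP_k\phi_-(V^*_{h+1})&\ge\phi_-(PV^*_{h+1})-m\ell/n,\label{eq:c1}\\
 \hP_k\phi_+(V^*_{h+1})&\le\phi_+(PV^*_{h+1})+m\ell/n,\label{eq:c2}\\
 \hP_k(y)&\le(1+\tfrac1H)P(y)+(H+1)\ell/n.\label{eq:c3}
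\end{align}
In addition,
\begin{equation}
 \sum_k\bE_kX_k\le2\sum_kX_k+4H^2\ell.
 \label{eq:c4}
\end{equation}
\end{lemma}

\begin{proof}
Fix \((s,a)\), an integer \(1\le n<T\), and a positive function \(f\) on the
states. Multiply the factors \(f(\text{next state})/Pf(s,a)\) over the first
\(n\) visits to \((s,a)\), or over all visits if there are fewer. Each factor
has conditional mean one, so the product has mean one and exceeds \(e^\ell\)
with probability at most \(e^{-\ell}\). Outside that event,
\begin{equation}
 \hP_k\log f\le\log Pf+\ell/n\quad\text{whenever }n_k(s,a)=n.
 \label{eq:log}
\end{equation}
The choices \(f=m+H-V^*_{h+1}\) and \(f=m-H+V^*_{h+1}\) give \eqref{eq:c1}
and \eqref{eq:c2}. The choice \(f=1+\1_{\{y\}}/H\) gives \eqref{eq:c3},
because \(\log(1+\frac1H)\ge\frac1{H+1}\) and \(\log Pf\le P(y)/H\).

Next, let \(\xi_k:=X_k/(2H^2)\in[0,1]\). Then
\[
 \bE_ke^{-\xi_k}\le1-\tfrac12\bE_k\xi_k\le e^{-\bE_k\xi_k/2},
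\]
so \(\exp\sum_k(\frac12\bE_k\xi_k-\xi_k)\) has mean at most one. Hence
\eqref{eq:c4} fails with probability at most \(e^{-\ell}\).

We have excluded at most \(SA(2H+S)(T-1)+1\le3HS^2AT\) events, and
\(3HS^2ATe^{-\ell}=(1-\alpha)/T\).
\end{proof}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Steps 1--3 take place on the event of Lemma~\ref{lem:markov}.

\paragraph*{Step 1: Quasi-optimism}
We show that \(V_{k,h}\ge\phi_-(V_h^*)\), by backward induction on \(h\).
Both sides vanish at \(h=H+1\). At a pair where \(Q_{k,h}=H\), clearly
\(Q_{k,h}\ge\phi_-(Q_h^*)\). At any other pair, the induction hypothesis,
\eqref{eq:c1}, and \(\phi_-'\le1\) give
\[
 Q_{k,h}\ge r+\phi_-(PV^*_{h+1})\ge\phi_-(Q^*_h).
\]
Maximizing over actions completes the induction. By \eqref{eq:gamma}, it
follows that
\begin{equation}
 D_h:=V_{k,h}-\phi_+(V_h^*)+\gamma\in[0,2H],\quad D_{H+1}=\gamma.
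 \label{eq:D}
\end{equation}

\paragraph*{Step 2: Regret of one episode}
Fix \(s\), let \(a=\pi_{k,h}(s)\) and \(n=n_k(s,a)\), and write
\(\Delta_h(s):=V_h^*(s)-Q_h^*(s,a)\ge0\). We claim that
\begin{equation}
 D_h(s)+\Delta_h(s)\le(1+\tfrac1H)PD_{h+1}(s,a)+w(n).
 \label{eq:recursion}
\end{equation}
Since \(\Delta_h\le V_h^*\le\phi_+(V_h^*)\), the left side is at most
\(H+\gamma\le2H\). This settles the case \(w(n)=2H\). Otherwise \(n\ge1\)
and \(w(n)=C/n\). From \(\phi_+'\ge1\) and \eqref{eq:c2},
\begin{align*}
 \phi_+(V_h^*(s))
 &\ge r+\Delta_h(s)+\phi_+(PV^*_{h+1})\\
 &\ge r+\Delta_h(s)+\hP_k\phi_+(V^*_{h+1})-m\ell/n.
\end{align*}
Subtracting this from \(V_{k,h}(s)\le r+\hP_kV_{k,h+1}+m\ell/n\) yields
\[
 D_h(s)+\Delta_h(s)\le\hP_kD_{h+1}+2m\ell/n.
\]
By \eqref{eq:c3}, \eqref{eq:D}, and \(2(H+1)\le3H\),
\[
 \hP_kD_{h+1}\le(1+\tfrac1H)PD_{h+1}+3H^2S\ell/n,
\]
which proves \eqref{eq:recursion}.

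Inequality \eqref{eq:recursion} holds at every state and involves only data
from before episode \(k\). We may therefore evaluate it at \(S_{k,h}\) and
apply \(\bE_k\). Multiply by \((1+\frac1H)^{h-1}\in[1,e]\) and sum over
\(h\). The \(D\)-terms telescope, and \(D_1\ge0\), so
\begin{align}
 (V_1^*-V_1^{\pi_k})(S_{k,1})
 &=\bE_k\sum_h\Delta_h(S_{k,h})\notag\\
 &\le e\gamma+e\,\bE_kX_k.
 \label{eq:episode}
\end{align}
The equality is the telescoping sum of the terms \(V_h^*-r-PV^*_{h+1}\)
along the episode.

\paragraph*{Step 3: Summing over episodes}
Adding \(nw(n)\le C\) and \(Hw(n)\le2H^2\) gives
\(w(n)\le(C+2H^2)/(n+H)\). If the \(i\)th visit to a pair occurs in episode
\(k\), then \(n_k+H\ge i\) for that pair. Since \(\sum_{i\le T}1/i\le\iota\),
we obtain \(\sum_kX_k\le(C+2H^2)SA\iota\). Together with \eqref{eq:episode}
and \eqref{eq:c4}, this gives
\[
 R_K/e\le K\gamma+4mSA\ell\iota+(6S\ell+4)H^2SA\iota+4H^2\ell.
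\]
By \eqref{eq:m} and \eqref{eq:gamma},
\begin{align*}
 K\gamma&\le2H\sqrt{SAK\ell\iota},\\
 4mSA\ell\iota&=2H\sqrt{SAK\ell\iota}+8HSA\ell\iota.
\end{align*}
Using \(H\ge2\) and \(\ell,\iota\ge1\), we conclude that
\[
 R_K\le\overline R:=4eH\sqrt{SAK\ell\iota}+18eH^2S^2A\,\ell\iota.
\]

\paragraph*{Step 4: Passing to CVaR}
We finish as in \cite{source}. The event \(R_K>\overline R\) has probability
at most \((1-\alpha)/T\) in every MDP, and hence under every prior. As
\(R_K\le T\), taking \(t=\overline R\) in \eqref{eq:cvar} gives
\(\CVaR_\alpha(R_K)\le\overline R+1\). Finally, \(4e<11\) and \(18e<49\).
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
 \varepsilon:=\min\Bigl\{\frac14,\sqrt{\frac{A\Lambda}{6K}}\Bigr\},
 \qquad
 \tau:=\frac{(H-1)K\varepsilon}{2},
\]
so that \(\tau\) is the right side of \eqref{eq:lower}. Let \(\mu\) be
uniform on \(M_1^\varepsilon,\dots,M_A^\varepsilon\), and fix any algorithm.
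As a function of the transcript, the regret in \(M_j^\varepsilon\) is
\[
 R^j=(H-1)\varepsilon\sum_k\bigl(1-\pi_{k,1}(j\mid x)\bigr).
\]
Hence \(R^i+R^j\ge2\tau\) whenever \(i\ne j\).

\paragraph*{Step 1: The product of the likelihood ratios}
Let \(Y_k=1\) if episode \(k\) enters \(G\), and \(Y_k=-1\) otherwise. Let
\(\bE_0\) denote expectation when the same algorithm runs in the auxiliary
model with \(\varepsilon=0\), where each \(Y_k\) is a fair sign. The models
differ only in the transitions out of \(x\). The transcript law in
\(M_j^\varepsilon\) therefore has density
\[
 Z_j=\prod_{k:\,A_{k,1}=j}(1+2\varepsilon Y_k)
\]
with respect to the auxiliary law. Each episode contributes to exactly one
\(Z_j\), so \(\prod_jZ_j=\prod_k(1+2\varepsilon Y_k)\) and
\begin{equation}
 \bE_0\log\prod_jZ_j=\frac K2\log(1-4\varepsilon^2)\ge-3K\varepsilon^2.
 \label{eq:product}
\end{equation}
Here we used
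\((1-4\varepsilon^2)e^{6\varepsilon^2}\ge
(1-4\varepsilon^2)(1+6\varepsilon^2)\ge1\) for \(\varepsilon\le1/4\).

\paragraph*{Step 2: AM--GM over pairs}
Fix \(t<\tau\), and set
\[
 U:=\frac1A\sum_jZ_j(R^j-t)_+,\qquad W:=\frac1A\sum_jZ_j.
\]
Then \(\bE_0U=\bE_{\mu,\Alg}(R_K-t)_+\) and \(\bE_0W=1\). Expand \(UW\) and
discard the diagonal terms. Since \((R^i-t)_++(R^j-t)_+\ge2(\tau-t)\) for
\(i\ne j\), AM--GM over the \(\binom A2\) pairs gives
\begin{align*}
 UW&\ge\frac{2(\tau-t)}{A^2}\sum_{i<j}Z_iZ_j\\
 &\ge(\tau-t)\frac{A-1}{A}\Bigl(\prod_jZ_j\Bigr)^{2/A}.
\end{align*}
Jensen's inequality, applied to \(U\) and \(W\) separately, and
\eqref{eq:product} now yield
\begin{align*}
 \bE_0U\cdot\bE_0W&\ge\exp\bE_0\log(UW)\\
 &\ge(\tau-t)\frac{A-1}{A}e^{-6K\varepsilon^2/A}\\
 &\ge(\tau-t)(1-\alpha),
\end{align*}
where the last line uses \(6K\varepsilon^2/A\le\Lambda\). Thus the objective
in \eqref{eq:cvar} is at least \(\tau\) for \(t<\tau\). For \(t\ge\tau\) this
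is immediate. So every algorithm has CVaR at least \(\tau\) under \(\mu\).
\end{proof}

\section{Conclusion}

Both bounds of \cite{source} follow from taking logarithms of products with
mean one. Applied to the optimal value function, this removes the variance
analysis from the upper bound. Applied to the likelihood ratios of the hard
family, it removes the divergence and event arguments from the lower bound.

\section*{AI Statement}
The proofs and text of this paper were produced by an AI model. They have
not been refereed or formally verified.

\end{document}
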